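# Edge Caching for Slowly Moving Users: Exact Asymptotics of the Optimal Peak Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivering fresh maps to drivers is a standard motivation for edge caching, yet the corresponding Poisson model keeps the user at rest. We ask how freshness depends on the user's speed. We consider a Poisson downlink with random caching, random muting, Rayleigh fading and saturated interferers. A first-come-first-served queue of Bernoulli updates follows a user who moves along a line at speed $v$. At $v=0$ the mean peak age of information (PAoI) is infinite at every update rate. For $v>0$ it is finite exactly when the update rate is below the mean success probability. Our main result is that, as $v\to0$, its minimum over the update rate is asymptotic to a constant times $(v\sqrt{\log(1/v)})^{-1/(1+\kappa)}$. Here $\kappa$ solves an explicit equation in the caching probability, and the constant is given by an expectation over a Poisson family of lines. For a fixed library we also optimize the caching probabilities. They tend to the uniform ones, with a correction that is logarithmic in the popularity. The same analysis gives the exact slow-motion asymptotics of the mean local delay.

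**Index Terms:** Age of information, caching policy, mobility, stochastic geometry.

## I. Introduction

Services such as dynamic maps are useful only while the data held by the user are recent. The age of information (AoI) [2] measures the time since the newest received update was generated. The peak AoI (PAoI) [3] is its value just before a delivery. Infrequent updates leave the user with old data and frequent updates fill the queue, so the update rate has to be optimized.

Yang, Zhong, Zheng and Jin [1] introduced this metric into Poisson networks with random caching and random muting. Their motivating application is a driver who receives map data from roadside units, but their user does not move.

For a user at rest, much is known. The mean local delay, that is, the mean time to one successful transmission, has a phase transition between finite and infinite values [4]. It is located for cellular networks in [5] and for cache-enabled networks in [6]. Queues fare worse, since a positive fraction of the links of a static Poisson network can be unstable [7]. This also happens in [1]. The series used there to average the PAoI converges only where the success probability exceeds the update rate, and the full expectation is infinite (Theorem 1).

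Motion is known to help. Gong and Haenggi [8] study the local delay of mobile Poisson networks, and Madadi, Baccelli and de Veciana [9] study the rate process of a user moving along a line. The work closest to ours is that of Ramesan and Baccelli [10]. For a queue among moving Poisson interferers, they obtain one stability condition for every nonzero mobility, compare workloads at different speeds, and give heavy-traffic approximations. Theorem 1 is the analogue of their stability result for our model, with finiteness of the mean added.

However, these works do not say how the best achievable age passes from a finite value at every positive speed to an infinite value at rest. This is not a fluid limit at a fixed load. The optimal update rate vanishes with the speed, and the backlog is then created in increasingly rare gaps between the copies of the file.

In this paper, we solve this problem for straight-line motion at constant speed. Theorem 2 gives the PAoI when the speed and the update rate vanish together, the speed sufficiently faster. Theorems 3 and 4 give the optimal update rate, caching probabilities and PAoI as $v\to0$, including the leading constants. Corollary 1 describes how slow motion removes the phase transition of the local delay.

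Two classical ideas enter the proofs. One is the Cramér–Lundberg combination of exponential tilting and renewal theory [11]. The other is that rare uncovered regions look like cells of a Poisson line process [12], [13].

## II. System Model

We use the network of [1]. The base stations (BSs) form a Poisson point process $\Phi$ of density $\lambda$. We choose the unit of length so that $\pi\lambda=1$; in other units, $v$ is replaced by $v\sqrt{\pi\lambda}$. All BSs use the same power, the path loss exponent is $\alpha>2$, and noise is neglected.

In each slot a BS is active with probability $\beta\in(0,1)$. Activity and Rayleigh fading are independent over BSs and slots, and every active BS interferes. A transmission succeeds if the serving BS is active and the signal-to-interference ratio exceeds $\theta>0$.

In slot $t\in\mathbb Z$ the user is at $(vt,0)$. We write $x$ for the point $(x,0)$. Updates of the requested file arrive as an independent Bernoulli process of rate $\zeta\in(0,1)$. They wait in an infinite first-come-first-served buffer and are retransmitted until they succeed. At a handover the queue is passed on without loss or delay.

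### A. Random Caching

There are $F$ files with popularities $p_f>0$, and each BS stores $C<F$ of them. Caches are static and independent across BSs. File $f$ is stored with probability $q_f$, where $\sum_fq_f=C$; every such vector in $[0,1]^F$ is realizable [14]. The user is served by the nearest BS that stores its file.

Fix a file with caching probability $q\in(0,1]$, and call the BSs that store it *caching*. Let $U(x)$ be the squared distance from $x$ to the nearest caching BS. Averaging over fading and muting, the success probability at $x$ given the network is

$$
\mu(x)=\beta e^{-S(x)},\qquad S(x)=\sum_{y\in\Phi}\ell\Big(\frac{|y-x|^2}{U(x)}\Big)-\ell(1),
\tag{1}
$$

where

$$
\ell(w)=-\log\Big(1-\frac{\beta\theta}{\theta+w^{\alpha/2}}\Big).
$$

The function $\ell$ is bounded, decreasing and integrable. The process $S$ is continuous and stationary, and its law is invariant under reflection. From now on $\Phi$ includes the caching marks.

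The variable $U(0)$ is exponential with rate $q$. Given $U(0)=u$, the values $w=|y|^2/u$ of the interferers form a Poisson process of intensity $u\rho(w)$, where $\rho(w)=1-q\mathbf 1_{\{w<1\}}$. Put

$$
\Lambda(b)=\int_0^\infty\rho(w)\big(e^{b\ell(w)}-1\big)\,dw .
$$

Define $\kappa=\kappa(q)>0$ and three further constants by

$$
\Lambda(\kappa)=q,\qquad m=\Lambda'(\kappa),\qquad g=\frac{qe^{\kappa\ell(1)}}{\kappa},\qquad \gamma=\frac{2g}{\sqrt m}.
\tag{2}
$$

The root is unique and smooth in $q$, with $\kappa'(q)=m^{-1}\int_0^1e^{\kappa\ell(w)}dw>0$. As in [5], [6],

$$
\mathbb E\,e^{bS(0)}=\frac{q}{q-\Lambda(b)}\quad(b<\kappa),
\tag{3}
$$

and the expectation is infinite for $b\ge\kappa$. In particular, the mean success probability is $\bar p=\beta q/(q-\Lambda(-1))$.

### B. Performance Metric

Given $\Phi$, let $a_t$ and $d_t$ be independent Bernoulli variables with means $\zeta$ and $\mu(vt)$. In slot $t$ the backlog changes by $a_t-d_t$ and is reflected at zero. By Loynes' construction [15] and reflection invariance, the stationary end-of-slot backlog has the law of

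$$
Q=\sup_{k\ge0}W_k,\qquad W_k=\sum_{t=0}^{k-1}(a_t-d_t).
$$

A peak age is an interarrival time plus a sojourn time. A packet belongs to the backlog at the end of every slot of its sojourn except the last. By Little's law, the mean PAoI is therefore

$$
A(q,\zeta,v)=\frac1\zeta+1+\frac{\mathbb EQ}{\zeta}.
\tag{4}
$$

For $v=0$, the conditional version of (4) given $\Phi$ is the expression $1/\zeta+(1-\zeta)/(\mu-\zeta)$ of [1] when $\mu>\zeta$, and is infinite otherwise.

By monotone coupling, $\mathbb EQ$ is nondecreasing in $\zeta$. It is nonincreasing in $q$, because adding copies of the file decreases $U$ and hence $S$.

## III. AoI Analysis

In this section, we first decide when the PAoI is finite. We then derive its asymptotics for a slow user, and finally treat the local delay. Write $\bar\mu_n=n^{-1}\sum_{t=0}^{n-1}\mu(vt)$. The symbol $\lesssim$ denotes inequality up to a constant factor, and $c$ is a positive constant that may change from line to line.

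**Lemma 1.** *For $p<\bar p$, $n\ge1$ and $v>0$, we have $\mathbb P(\bar\mu_n\le p)\lesssim e^{-cn\min(v,1)}$, with constants independent of $n$ and $v$.*

*Proof:* Let $\eta=(\bar p-p)/5$ and take $M'\ge\sqrt M$. Define $\tilde\mu(x)$ by restricting the sum in (1) to $|y-x|\le M'$ if $U(x)\le M$, and set $\tilde\mu(x)=0$ otherwise. Then $\tilde\mu(x)\in[0,1]$ depends only on the BSs within distance $M'$ of $x$, and

$$
\mu(x)\ge\tilde\mu(x)-R(x),\qquad R(x)=\sum_{|y-x|>M'}\ell(|y-x|^2/M).
$$

Choose $M$ and then $M'$ so that $\mathbb E\tilde\mu\ge\bar p-\eta$ and $\mathbb ER\le\eta$.

Put $r=\lfloor2M'/v\rfloor+1$. The variables $\tilde\mu(vt)$ are independent within each residue class modulo $r$. By Hoeffding's inequality for such sequences [16, Sec. 5], their average over $0\le t<n$ is at most $\bar p-2\eta$ with probability at most $e^{-2\eta^2\lfloor n/r\rfloor}$.

The average of the $R(vt)$ has the form $\sum_{y\in\Phi}h(y)$. Since $\sum_t\ell(|y-vt|^2/M)\lesssim1+1/v$, we have $h_0:=\sup h\lesssim1/(n\min(v,1))$. The Laplace functional and the inequality $e^s-1\le2s$ on $[0,1]$ give $\mathbb E\exp(\sum h/h_0)\le e^{2\eta/h_0}$. Hence $\mathbb P(\sum h\ge3\eta)\le e^{-\eta/h_0}$. Outside these two events, $\bar\mu_n>p$. ∎

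**Theorem 1.** *If $v=0$, then $A=\infty$ for every $\zeta$. If $v>0$, then $A<\infty$ if and only if $\zeta<\bar p$.*

*Proof:* Since $\mathbb Ee^{\kappa S(0)}=\infty$, the variable $S(0)$ is unbounded. So $\mathbb P(\mu(0)<\zeta)>0$, which proves the first claim.

If $\zeta\ge\bar p$, Jensen's inequality given the arrivals yields $\mathbb EQ\ge\mathbb E(\sum_{t<k}a_t-k\zeta)^+$, which tends to infinity with $k$.

If $v>0$ and $\zeta<p<\bar p$, then $\mathbb P(W_k>0)\le\mathbb P(\bar\mu_k\le p)+e^{-k(p-\zeta)^2/2}$. Since $W_k\le k$, we have $\mathbb P(Q\ge j)\le\sum_{k\ge j}\mathbb P(W_k>0)$ for $j\ge1$. This decays exponentially by Lemma 1. ∎

Thus a moving user has a finite PAoI for every $q>0$ if the update rate is low enough. To describe its size, let $(z_i,\varphi_i)_{i\ge1}$ be a Poisson process on $(0,\infty)\times[0,2\pi)$ of intensity $\kappa\,dz\,d\varphi/2\pi$. Let $z_0=0$, and let $\varphi_0$ be an independent uniform angle. Set

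$$
Z(s)=\min_{i\ge0}\,(z_i-s\cos\varphi_i).
$$

This function is concave and 1-Lipschitz, with $Z(0)=0$. Define

$$
K=\frac qm\int_{-\infty}^{\infty}e^{-\kappa z}\,\mathbb E\Big[\sup_{s\ge0}\int_0^s\big(1-e^{-z-Z(r)}\big)dr\Big]dz .
\tag{5}
$$

**Theorem 2.** *We have $0<K<\infty$. If $\zeta\to0$ and $v>0$ satisfies $v\sqrt{\log(1/\zeta)}=o(\zeta)$, then*

$$
A(q,\zeta,v)\sim\frac1\zeta+\frac{K\,(\zeta/\beta)^{\kappa(q)}}{\gamma v\sqrt{\log(\beta/\zeta)}} .
\tag{6}
$$

*The probability $q$ may vary, provided that it converges in $(0,1]$. In that case $K$ and $\gamma$ are evaluated at its limit.*

The second term has a simple interpretation. The success probability is below $\zeta$ on a fraction of order $\zeta^\kappa$ of the road. A typical such stretch has length of order $1/\sqrt{\log(1/\zeta)}$, and an update generated there waits until the user leaves it.

The proof needs a change of measure and three more lemmas. From now on, constants are uniform for $q\in[q_0,1]$, where $q_0>0$ is fixed.

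### A. Change of Measure

Under a measure $\mathbb P^*$, let points $(w_i,\varphi_i)$ be born as a Poisson process in an auxiliary time $u>0$, at rate $\rho(w)e^{\kappa\ell(w)}dw\,d\varphi/2\pi$. Points with $w>1$ are independently marked as caching with probability $q$. Add a caching point, present from time zero, with $w_0=1$ and a uniform angle $\varphi_0$.

Let $\Phi_u$ be the network formed by the points born by time $u$, placed at polar coordinates $(\sqrt{uw_i},\varphi_i)$. In this network $U(0)=u$ and $S(0)=S_u:=\sum_{i\ne0}\ell(w_i)$. The process $(S_u)$ is a subordinator with bounded jumps and mean $mu$.

The density of the law of $\Phi_u$ with respect to that of $\Phi$ given $U(0)=u$ is $e^{\kappa S(0)-u\Lambda(\kappa)}$. Since $\Lambda(\kappa)=q$, every nonnegative functional $H$ satisfies

$$
\mathbb EH(\Phi)=q\,\mathbb E^*\int_0^\infty e^{-\kappa S_u}H(\Phi_u)\,du .
\tag{7}
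$$

We record three properties of this representation.

*Occupation bound.* By the strong Markov property, the time that $S_u$ spends in any unit interval is stochastically dominated by the time it needs to exceed 1. The latter has an exponential tail. Summing over unit intervals gives

$$
\sup_{L\in\mathbb R}\ \mathbb E^*\Big(\int_0^\infty e^{-\kappa(S_u-L)}\mathbf 1_{\{S_u>L\}}du\Big)^2\lesssim1,
\qquad \mathbb P(S(0)>L)\lesssim e^{-\kappa L}.
\tag{8}
$$

*Renewal limit.* For every bounded interval $I$, uniformly in $q$,

$$
\mathbb E^*\int_0^\infty\mathbf 1_{\{S_u-s\in I\}}du\to\frac{|I|}m\qquad(s\to\infty).
\tag{9}
$$

To verify this, including the uniformity, use $\ell(w)\asymp w^{-\alpha/2}$ on $[1,\infty)$ to get

$$
|\mathbb E^*e^{itS_u}|\le\exp\Big(-u\int_1^\infty(1-\cos t\ell(w))\,dw\Big)\le e^{-cu\min(t^2,|t|^{2/\alpha})}.
$$

Fourier inversion then gives the local central limit theorem for the density of $S_u$, uniformly in $q$. Integrating it over $|u-s/m|\le M\sqrt s$ gives $|I|/m$ when first $s\to\infty$ and then $M\to\infty$. By monotonicity and Chebyshev's inequality, the remaining occupation time is nonzero with probability $O(M^{-2})$. Its second moment is bounded, so its mean is $O(1/M)$.

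*Displacement formula.* In $\Phi_u$, put

$$
\Delta(x)=U(x)-u=\min_{i\ \mathrm{caching}}\big\{u(w_i-1)-2x\sqrt{uw_i}\cos\varphi_i+x^2\big\}.
\tag{10}
$$

For $u\ge36$ and $|x|\le1$ we have $|\Delta(x)|\le3|x|\sqrt u\le u/2$. Because $\alpha>2$ and $\beta<1$, the map $(b,r)\mapsto\ell(|y-b|^2/r)$ is twice continuously differentiable on $[-1,1]\times[\frac12,2]$. Its first and second derivatives there are $O((1+|y|^2)^{-\alpha/2})$. Apply Taylor's formula at $(0,1)$, with $b=x/\sqrt u$ and $r=U(x)/u$, to each BS rescaled by $1/\sqrt u$. This gives

$$
S(x)-S_u=\frac{D_u}u\,\Delta(x)+\frac{B_u}u\,x\sqrt u+O\Big(\frac{V_u}u\,x^2\Big).
\tag{11}
$$

Here $D_u$, $B_u$ and $V_u$ are the sums over all points of $\Phi_u$ of

$$
-w\ell'(w),\qquad-2\sqrt w\,\ell'(w)\cos\varphi,\qquad(1+w)^{-\alpha/2},
$$

respectively. Apart from the bounded term $i=0$, they are Lévy processes with bounded jumps. The mean rate of $B_u$ is zero. Integration by parts shows that the mean rate of $D_u$ is

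$$
-\int_0^\infty\rho\,e^{\kappa\ell}\,w\ell'\,dw=\frac{\Lambda(\kappa)+q(e^{\kappa\ell(1)}-1)}{\kappa}=g .
$$

### B. Length and Shape of an Outage

**Lemma 2.** *For $L\ge1$ and $0\le x\le1$,*

$$
\mathbb P(S(0)>L,\ S(x)>L)\lesssim e^{-\kappa L-cx\sqrt L}.
$$

*Proof:* By (8), we may assume that $\xi=x\sqrt L$, and hence $L$, is large. For any fixed $c_1>0$, (8) also handles the event $S(0)>L+c_1\xi$. It remains to bound the probability of $\{S(0)>L,\ S(x)-S(0)>-c_1\xi\}$ by means of (7).

Put $u_-=L/(2m)$ and $u_+=2L/m$. The range $u<u_-$ contributes at most $e^{-\kappa L}u_-\mathbb P^*(S_{u_-}>L)\lesssim e^{-\kappa L-cL}$. For a small fixed $b\in(0,\kappa]$ we have $\mathbb E^*e^{-bS_u}\le e^{-3bmu/4}$. So the range $u>u_+$ contributes at most

$$
e^{-\kappa L}\int_{u_+}^\infty e^{bL-3bmu/4}du\lesssim e^{-\kappa L-cL}.
$$

For $u\in[u_-,u_+]$, Chernoff bounds allow us to assume, at the same cost, that $D_u\ge gu/2$, $|B_u|\le gu/8$ and $V_u\lesssim u$. These costs are acceptable because $\xi\le L$.

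Let $\mathcal E$ be the event that some caching point born before $u_-$ satisfies $\cos\varphi\ge\frac12$ and $1<w\le1+x/(2\sqrt{u_+})$. Then

$$
\mathbb P^*(\mathcal E^c)\le\exp\Big(-\frac{qu_-x}{6\sqrt{u_+}}\Big)\le e^{-c\xi}.
$$

On $\mathcal E$, (10) gives $\Delta(x)\le1-x\sqrt u/2<0$ for all $u\in[u_-,u_+]$. By (11),

$$
S(x)-S_u\le-gx\sqrt u/8+O(1)\le-c_1\xi
$$

for a suitable $c_1$. So only $\mathcal E^c$ contributes. This event is determined at time $u_-$. By the Markov property and (8), its contribution is $\lesssim e^{-\kappa L}e^{-c\xi}$. ∎

**Lemma 3.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $0<v\le1$ and $n\ge1$,*

$$
\mathbb P(\bar\mu_n\le\varepsilon)\lesssim\varepsilon^\kappa\big(1+(n-1)v\sqrt{\log(1/\varepsilon)}\big)^{-2}.
$$

*Proof:* The case $n=1$ follows from (8). For $n\ge2$, put $k=\min(\lfloor n/2\rfloor,\lfloor1/v\rfloor)$ and $L=\log(1/\varepsilon)$. Then $\min(nv,1)/3\le kv\le1$.

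If $\bar\mu_n\le\varepsilon$, at most $n/8$ indices $t<n$ have $\mu(vt)\ge8\varepsilon$. Hence at least $n/4$ of the $n-k$ pairs $(t,t+k)$ contain no such index. Markov's inequality, stationarity and Lemma 2 give

$$
\mathbb P(\bar\mu_n\le\varepsilon)\le4\,\mathbb P\big(\mu(0)<8\varepsilon,\ \mu(kv)<8\varepsilon\big)\lesssim\varepsilon^\kappa e^{-c\min(nv,1)\sqrt L}.
$$

This proves the claim when $nv\le L^2$. When $nv>L^2$, Lemma 1 at $q_0$ and monotonicity in $q$ give the stronger bound $O(e^{-cnv})$. ∎

**Lemma 4.** *Let $L\to\infty$, let $q$ converge in $(0,1]$, and let $h>0$ satisfy $\gamma h\sqrt L\to\sigma\in[0,\infty)$. Put $X_L(r)=S(rh)-L$ for $r\in[-1,1]$.*

*(a) Let $H_L$ be uniformly bounded measurable functionals on the continuous functions on $[-1,1]$, and let $H$ be a continuous functional. Suppose that $H_L(f_L)\to H(f)$ whenever $f_L\to f$ uniformly. Then for every $J\in\mathbb R$,*

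$$
e^{\kappa L}\,\mathbb E[H_L(X_L);\,X_L(0)>-J]\to\frac qm\int_{-J}^\infty e^{-\kappa z}\,\mathbb EH\big(z+Z(\sigma\,\cdot)\big)\,dz,
$$

*where the right side is evaluated at the limit of $q$.*

*(b) Fix $M\ge1$ and $J>\sigma+\log 2M$. If $nv\le h$, then*

$$
\mathbb P\big(\bar\mu_n\le M\beta e^{-L},\ X_L(0)\le-J\big)=o(e^{-\kappa L}).
$$

*Proof:* (a) By (8), we may add the restriction $X_L(0)\le J'$ and let $J'\to\infty$ at the end. By the extended continuous mapping theorem, it then suffices to prove weak convergence of the resulting finite measures. So we take $H_L=H$ bounded and Lipschitz.

Apply (7). After multiplication by $e^{\kappa L}$, the integral over $u$ has a bounded second moment by (8). Events of $\mathbb P^*$-probability $o(1)$ can therefore be ignored.

Put $u_1=L/m-L^{2/3}$ and $u_2=L/m+L^{2/3}$. By Chebyshev's inequality we may assume that $S_{u_1}<L-\sqrt L$ and $S_{u_2}>L+J'$. Then only $u\in[u_1,u_2]$ contributes. By Kolmogorov's inequality, $D_u/u-g\to0$, $B_u/u\to0$ and $V_u/u=O(1)$ in probability, uniformly on this window.

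Give each caching point the coordinate $z_i=gL(w_i-1)/m$. For $|x|\le h$, a point can attain the minimum in (10) only if $\sqrt{uw_i}\le\sqrt u+2h$. Since $2gh\sqrt u\to\sigma$, this forces $z_i\le2\sigma+1$ for large $L$.

The expected number of such points born during the window is $O(L^{-1/3})$. Those born in $(0,u_1]$ form a Poisson process with uniform angles. Its intensity in $z$ is $u_1qe^{\kappa\ell(w)}m/(gL)$, which is $\kappa+o(1)$ uniformly by (2).

Let $Z_L(s)$ be the minimum of $z_i-s\cos\varphi_i$ over these points and $i=0$. It is determined at time $u_1$ and converges in law to $Z$ on $[-\sigma,\sigma]$. By (10) and (11), the process $X_L$ of the network $\Phi_u$ satisfies

$$
\sup_{u_1\le u\le u_2}\ \sup_{|r|\le1}\big|X_L(r)-(S_u-L)-Z_L(\sigma r)\big|\to0
$$

in probability. We may thus replace $H(X_L)$ by $H(S_u-L+Z_L(\sigma\cdot))$ and integrate over all $u\ge u_1$.

Now condition on the history up to $u_1$, and apply (9) to $S_u-S_{u_1}$ at the level $L-S_{u_1}>\sqrt L$. The functions $z\mapsto e^{-\kappa z}H(z+Z_L(\sigma\cdot))$ are uniformly bounded and uniformly Lipschitz on $(-J,J']$. They are therefore uniformly approximated by step functions on a common partition, and (a) follows.

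(b) On the event in question, at least half of the indices $t<n$ have $S(vt)>L-\log2M$. By Markov's inequality and stationarity, its probability is at most

$$
2\,\mathbb P\big(X_L(0)>-\log2M,\ \min X_L\le-J\big).
$$

Apply (a) with a continuous $H\in[0,1]$ that equals 1 when $\min f\le-J$ and equals 0 when $\min f\ge-\sigma-\log2M$. The limit is zero because $Z$ is 1-Lipschitz. ∎

### C. From Outages to the Age

*Proof of Theorem 2:* Put

$$
L=\log(\beta/\zeta),\qquad\tau=\frac1{\gamma v\sqrt L},\qquad N=\zeta\tau .
$$

By assumption $N\to\infty$. In view of (4), it suffices to show that $0<K<\infty$ and

$$
\mathbb EQ=(K+o(1))Ne^{-\kappa L}+o(1).
\tag{12}
$$

*Step 1: dyadic bounds.* For $n=1,2,4,\dots$, let $Q_n=\max_{n\le k<2n}W_k^+$. With $Y=\sum_{t<2n}a_t$ and $Y'=\sum_{t<n}d_t$, we have $Q_n\le Y\min(1,e^{Y-Y'})$. Moreover,

$$
\mathbb E\,Ye^Y\le6n\zeta e^{4n\zeta},\qquad\mathbb E[e^{-Y'}\mid\Phi]\le e^{-n\bar\mu_n/2}.
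$$

On $\{\bar\mu_n>20\zeta\}$ it follows that $\mathbb E[Q_n\mid\Phi]\le6n\zeta e^{-n\zeta}e^{-n\bar\mu_n/4}$.

Take $b=\frac12\min(1,\kappa(q_0))$. Jensen's inequality and (3) give $\mathbb E\bar\mu_n^{-b}\le\mathbb E\mu(0)^{-b}\lesssim1$. Since $e^{-y/4}\lesssim y^{-b}$, summing over powers of two yields

$$
\sum_n\mathbb E[Q_n;\,\bar\mu_n>20\zeta]\lesssim\zeta^b\sum_n(n\zeta)^{1-b}e^{-n\zeta}\lesssim\zeta^b .
\tag{13}
$$

On the complementary event we use $\mathbb E[Q_n\mid\Phi]\le2n\zeta$ and Lemma 3:

$$
\mathbb E[Q_n;\,\bar\mu_n\le20\zeta]\lesssim Ne^{-\kappa L}\,\frac{n/\tau}{(1+n/\tau)^2}.
\tag{14}
$$

Hence $\mathbb EQ\lesssim Ne^{-\kappa L}+\zeta^b$. Fix $\sigma>2$ and let $Q^\sigma=\max\{W_k^+:\tau/\sigma\le k\le\sigma\tau\}$. Summing only over $n<\tau/\sigma$ and $n>\sigma\tau/2$ gives

$$
0\le\mathbb E(Q-Q^\sigma)\lesssim\sigma^{-1}Ne^{-\kappa L}+\zeta^b .
\tag{15}
$$

*Step 2: the main term.* Apply Lemma 4 with $h=\sigma v\tau$, so that $\mu(vt)=\zeta e^{-X_L(t/(\sigma\tau))}$. Let $H_L(f)$ be the mean of $Q^\sigma/N$ when the service probabilities are $\min(1,\zeta e^{-f(t/(\sigma\tau))})$. Then $0\le H_L\le\sigma$.

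If $f_L\to f$ uniformly, the corresponding $W_k$ have variance $O(N)$ for $k\le\sigma\tau$. Since $N\to\infty$, Doob's inequality and the convergence of Riemann sums give

$$
H_L(f_L)\to H(f)=\max_{1/\sigma\le s\le\sigma}\Big(\int_0^s\big(1-e^{-f(r/\sigma)}\big)dr\Big)^+ .
$$

Note that $H(z+Z(\sigma\cdot))=0$ for $z\le-\sigma$. For $J>\sigma$, Lemma 4(a) therefore gives

$$
\mathbb E[Q^\sigma;\,X_L(0)>-J]=(K_\sigma+o(1))Ne^{-\kappa L},
$$

where $K_\sigma=\frac qm\int_{\mathbb R}e^{-\kappa z}\,\mathbb EH(z+Z(\sigma\cdot))\,dz$.

*Step 3: the event $X_L(0)\le-J$.* Let $n_1$ be the largest power of two not exceeding $\tau/\sigma$. Take $M=40\sigma^2$ and $J>\sigma+\log2M$.

If $\bar\mu_{n_1}>M\zeta$, then $\bar\mu_n\ge n_1\bar\mu_{n_1}/n>20\zeta$ for all $n\in[n_1,\sigma\tau]$. By (13), this case contributes $O(\zeta^b)$ to $\mathbb EQ^\sigma$. The event $\{\bar\mu_{n_1}\le M\zeta,\ X_L(0)\le-J\}$ has probability $o(e^{-\kappa L})$ by Lemma 4(b). It contributes $o(Ne^{-\kappa L})$, because $\mathbb E[Q^\sigma\mid\Phi]\le\sigma N$. Thus

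$$
\mathbb EQ^\sigma=(K_\sigma+o(1))Ne^{-\kappa L}+O(\zeta^b).
\tag{16}
$$

*Step 4: removing the truncation.* By monotone convergence, $K_\sigma\uparrow K$. The supremum in (5) is positive for $z>0$, so $K>0$. Along any sequence with $Ne^{-\kappa L}\to\infty$, (16) and the bound on $\mathbb EQ$ from Step 1 show that $K_\sigma$ is bounded uniformly in $\sigma$. So $K<\infty$. Now (15) and (16) give (12) on letting $\sigma\to\infty$. ∎

The same lemmas determine the local delay $T$, defined by $\mathbb P(T>n)=\mathbb E\prod_{t<n}(1-\mu(vt))$. Its mean is also the average AoI when a fresh update is available in every slot and older ones are discarded. Put

$$
c_*=\frac{q\,\Gamma(\kappa)}{m\beta^\kappa},\qquad\psi(s)=\mathbb E\Big[\Big(\int_0^1e^{-Z(sr)}dr\Big)^{-\kappa}\Big].
$$

**Corollary 1.** *Fix $q\in(0,1]$. If $n\to\infty$, $v>0$ and $\gamma nv\sqrt{\log n}\to s\in[0,\infty)$, then $\mathbb P(T>n)\sim c_*\psi(s)n^{-\kappa}$. Moreover, as $v\downarrow0$,*

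$$
\mathbb ET\sim
\begin{cases}
\dfrac{q}{\beta(q-\Lambda(1))},&\kappa>1,\\[2mm]
c_*\log(1/v),&\kappa=1,\\[1mm]
c_*\big(\gamma v\sqrt{\log(1/v)}\big)^{\kappa-1}\displaystyle\int_0^\infty s^{-\kappa}\psi(s)\,ds,&\kappa<1,
\end{cases}
$$

*and the last integral is finite.*

*Proof:* Use Lemma 4 with $L=\log(\beta n)$, $h=nv$ and $H_L(f)=\prod_{t<n}(1-e^{-f(t/n)}/n)^+$. The limit functional is $H(f)=\exp(-\int_0^1e^{-f})$.

On $\{X_L(0)\le-J\}$, bound the product by $e^{-n\bar\mu_n}$. For large $J$, the part with $n\bar\mu_n\le M$ is $o(n^{-\kappa})$ by Lemma 4(b). By Lemma 3, the other part is at most

$$
\int_M^\infty e^{-y}\,\mathbb P(n\bar\mu_n\le y)\,dy\lesssim n^{-\kappa}\int_M^\infty e^{-y}y^\kappa dy .
$$

Let $J\to\infty$ and then $M\to\infty$. The identity $\int_{\mathbb R}e^{-\kappa z}\exp(-Ie^{-z})\,dz=\Gamma(\kappa)I^{-\kappa}$ gives the first claim.

Next split $\mathbb Ee^{-n\bar\mu_n}=\int_0^\infty e^{-y}\mathbb P(n\bar\mu_n\le y)\,dy$ at $y=\sqrt n$. For $v\le1$, Lemma 3 gives

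$$
\mathbb P(T>n)\lesssim n^{-\kappa}\big(1+nv\sqrt{\log n}\big)^{-2}.
\tag{17}
$$

If $\kappa>1$, dominated convergence gives $\mathbb ET\to\mathbb E[1/\mu(0)]$, which is evaluated by (3).

If $\kappa=1$, the first claim with $s=0$ shows that the terms $n\le1/(v\log(1/v))$ sum to $(c_*+o(1))\log(1/v)$. By (17), the other terms sum to $O(\log\log(1/v))$.

If $\kappa<1$, put $\tau_0=1/(\gamma v\sqrt{\log(1/v)})$. The function $\tau_0^\kappa\,\mathbb P(T>\lceil s\tau_0\rceil)$ converges to $c_*s^{-\kappa}\psi(s)$, and by (17) it is $O(s^{-\kappa}(1+s)^{-2})$. Integrating over $s>0$ completes the proof. ∎

## IV. AoI Optimization

In this section, we first optimize the update rate for one file. We then optimize it jointly with the caching probabilities. Write

$$
\Omega=\frac{K\sqrt{1+\kappa}}{\beta^\kappa\gamma\,v\sqrt{\log(1/v)}} .
$$

**Theorem 3.** *Fix $q\in(0,1]$. As $v\downarrow0$,*

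$$
A^*(q,v):=\inf_\zeta A(q,\zeta,v)\sim\Big(1+\frac1\kappa\Big)(\kappa\Omega)^{1/(1+\kappa)}.
$$

*An update rate achieves $A\sim A^*$ if and only if $\zeta\sim(\kappa\Omega)^{-1/(1+\kappa)}$. For such rates, $\mathbb EQ\to1/\kappa$.*

*Proof:* Put $\zeta_0=(v\sqrt{\log(1/v)})^{1/(1+\kappa)}$. If $\zeta\asymp\zeta_0$, then Theorem 2 applies and $\log(\beta/\zeta)\sim\log(1/v)/(1+\kappa)$. Hence

$$
A\sim\frac1\zeta+\Omega\zeta^\kappa\asymp\frac1{\zeta_0}.
\tag{18}
$$

Conversely, suppose that $A=O(1/\zeta_0)$. Then $\zeta\gtrsim\zeta_0$ by (4). If $\zeta\ge1/\log(1/v)$ along a subsequence, monotonicity in $\zeta$ and (12) give $A\ge\mathbb EQ\ge v^{-1+o(1)}$, a contradiction. So $\zeta\to0$, and Theorem 2 applies. The second term of (6) then forces $\zeta\lesssim\zeta_0$.

It remains to minimize $1/\zeta+\Omega\zeta^\kappa$. Its unique minimizer satisfies $\Omega\zeta^{1+\kappa}=1/\kappa$, which gives the stated value and rate. The limit of $\mathbb EQ$ follows from (4). ∎

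The optimal PAoI therefore diverges for every caching probability. This includes the range $\kappa>1$, in which the mean local delay stays bounded.

*Problem 1 (Optimization of PAoI for a moving user):*

$$
\inf_{\zeta,\mathbf q}\ \sum_{f=1}^Fp_f\,A(q_f,\zeta,v)\qquad\text{s.t.}\quad0<\zeta<1,\quad0<q_f\le1,\quad\sum_{f=1}^Fq_f=C .
$$

As in [1], all files share one update rate. We exclude $q_f=0$, since such a file is never delivered from the edge.

**Theorem 4.** *Fix $F$, $C$ and the popularities. Let $\bar q=C/F$, $\kappa=\kappa(\bar q)$ and $\tilde p=(\prod_fp_f)^{1/F}$. As $v\downarrow0$, the value of Problem 1 is asymptotic to*

$$
(F\tilde p)^{1/(1+\kappa)}A^*(\bar q,v).
$$

*A feasible choice attains this value asymptotically if and only if*

$$
\zeta\sim(\kappa F\tilde p\,\Omega)^{-1/(1+\kappa)},\qquad
q_f=\frac CF+\frac{(1+\kappa)\log(p_f/\tilde p)+o(1)}{\kappa'(\bar q)\log(1/v)},
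\tag{19}
$$

*where $\Omega$ is evaluated at $\bar q$.*

*Proof:* Define $\zeta_0$ as above, with $q=\bar q$. Uniform caching achieves $O(1/\zeta_0)$, so we need only consider choices whose objective is $O(1/\zeta_0)$. Some file has $q_f\le\bar q$, and monotonicity gives $A(\bar q,\zeta,v)=O(1/\zeta_0)$. By the proof of Theorem 3, $\zeta\asymp\zeta_0$.

Put $L=\log(\beta/\zeta)$ and $x_f=\kappa'(\bar q)L(q_f-\bar q)$, so that $\sum_fx_f=0$. For bounded $x$, Theorem 2 and the smoothness of $\kappa(\cdot)$ give

$$
A\Big(\bar q+\frac{x}{\kappa'(\bar q)L},\,\zeta,\,v\Big)\sim\frac1\zeta+e^{-x}\,\Omega\zeta^\kappa .
\tag{20}
$$

If some $x_f\to-\infty$ along a subsequence, then (20) and monotonicity in $q$ show that $\zeta_0A(q_f,\zeta,v)\to\infty$, which is excluded. So the $x_f$ are bounded below. They sum to zero, and hence they are bounded. The objective is therefore asymptotic to

$$
\frac1\zeta+\Omega\zeta^\kappa\sum_fp_fe^{-x_f}.
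$$

By the arithmetic–geometric mean inequality, the sum is at least $F\tilde p$, with equality only at $x_f=\log(p_f/\tilde p)$. Minimizing over $\zeta$ gives the stated value. Since $\zeta/\zeta_0$ and the $x_f$ stay in compact sets and the minimizer is unique, (19) is necessary. It is sufficient by (20). ∎

The caching rule obtained in [1] is a truncated affine function of $\sqrt{p_f}$. For a slow user, the optimal rule is instead asymptotically affine in $\log p_f$, with a slope that vanishes as $v\to0$. It improves on uniform caching by the factor $(F\tilde p)^{1/(1+\kappa)}\le1$. By Theorem 3, any fixed nonuniform vector is worse than uniform caching by a power of $1/v$, because its least cached file has a smaller $\kappa$.

## V. Numerical Example

In this section, we evaluate the formulas for $\alpha=4$, $\theta=1$ and $\beta=1/2$. No simulation is involved. Here $e^{\ell(w)}=(1+w^2)/(\frac12+w^2)$, and

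$$
\bar p=\frac{4q}{2\pi+(8-\pi)q},\qquad\Lambda(1)=\frac{\pi/2-q\arctan\sqrt2}{\sqrt2}.
$$

A user at rest has a finite mean local delay only if $q>\pi/(2\sqrt2+2\arctan\sqrt2)\approx0.663$.

Take $F=30$ and $C=3$, so that $\bar q=0.1$ is far below this threshold. Under uniform caching, a moving user nevertheless has a finite PAoI for every $\zeta<\bar p\approx0.059$.

Convexity of $\Lambda$ gives $\bar q/\Lambda(1)\le\kappa\le\bar q/\Lambda'(0)$, where $\Lambda(1)\approx1.043$ and $\Lambda'(0)\approx0.869$. Hence $0.095<\kappa<0.116$. The exponent $1/(1+\kappa)$ of the optimal PAoI lies between $0.89$ and $0.92$. The limiting mean backlog at the optimal update rate lies between $8.6$ and $10.6$ packets.

## VI. Conclusion

In this paper, we determined how the optimal PAoI of a cache-enabled Poisson network diverges as the user slows to rest. The root $\kappa$ of $\Lambda(\kappa)=q$ fixes the exponent $1/(1+\kappa)$, the optimal mean backlog $1/\kappa$ and the three regimes of the local delay. The optimal random caching probabilities tend to the uniform ones, and popularity affects only the leading constant of the optimal age. These results assume straight-line motion, lossless handover, saturated interferers and $\beta<1$. The constant $K$ is given as an expectation rather than in closed form, and we have not estimated the rates of convergence.
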